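# Short Proofs of Preservation Theorems for Existential Rule Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Zhang and Jiang characterized several languages of existential rules by preservation properties. We give short proofs of their characterization theorems, one of which first has to be corrected. Among finite sets of tuple-generating dependencies (TGDs), the frontier-guarded, guarded and linear cases all follow from two elementary lemmas, which apply unchanged to arbitrary and to finite structures. In the guarded case the stated condition, on unions of two models, is too weak. We give a counterexample and prove the theorem for unions of finitely many pairwise agreeing models. We also shorten and repair the proof that characterizes generalized dependencies within first-order logic over arbitrary structures.

## 1 Introduction

Existential rules serve as integrity constraints in databases [Abiteboul et al., 1995] and as ontology languages in knowledge representation. Reasoning with them is undecidable in general, so much work concerns fragments such as linear and guarded TGDs [Calì et al., 2012] and frontier-guarded TGDs [Baget et al., 2011]. A preservation theorem tells us, from the models of a theory alone, whether the theory can be rewritten in such a fragment.

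Zhang et al. [2020] gave a chain of such theorems, leading from first-order logic down to linear TGDs. We write ZZJ for the January 2020 arXiv version of their paper. Most of its model-theoretic work goes into the three fragments just named. For frontier-guarded TGDs, ZZJ add inequalities to rule bodies, analyze the connected components of heads, form a disjunction of specialized heads, and then eliminate the disjunctions and equalities again. The guarded and linear cases are reduced to this one, and each then needs a further construction. Over arbitrary structures, both also invoke a finite model theorem.

In this work we prove the characterizations in the table below. Each row says that an input can be rewritten as a finite set of target rules iff it is preserved under the given operations. The first row is for arbitrary structures. The others hold both over arbitrary and over finite structures. Constant symbols are allowed throughout.

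| Input | Target | Operations | ZZJ | Here |
|---|---|---|---|---|
| first-order sentence | GDs | globally-homomorphic preimages | Thm. 3 | Thm. 2 |
| finite set of DEDs | EDs | direct products | Thm. 11 | Thm. 3 |
| finite set of EDs | TGDs | strictly-homomorphic images and preimages | Thm. 12 | Thm. 4 |
| finite set of TGDs | frontier-guarded TGDs | isomorphic unions | Thm. 16 | Thm. 6 |
| finite set of TGDs | guarded TGDs | compatible unions | Thm. 20, corrected | Thm. 11 |
| finite set of TGDs | linear TGDs | unions | Thms. 21, 23 | Thm. 12 |

The correction is necessary: Example 10 refutes Theorem 20 of ZZJ as stated.

The main simplification concerns the last three rows. We take a product *before* forming a union. The product is a model that satisfies a small conjunctive query only if the rules force it to. We attach copies of such models to the atoms of a rule body and apply the rule once in their union. The head then splits into one piece per copy, and these pieces are the heads of the rules we want. No intermediate rule language, reduction between fragments, or finite model theorem is needed.

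For the first row, a diagram argument places one structure inside the other. This removes the task of matching tuples between two structures and leaves only one homomorphism per tuple to construct. The second and third rows take a few lines each and are included for completeness.

## 2 Preliminaries

### 2.1 Notations and Conventions

A signature consists of finitely many constant symbols and relation symbols, possibly nullary. A structure $\mathcal A$ has a nonempty domain $A$, and different constant symbols may denote the same element. A *fact* of $\mathcal A$ is an expression $R(\vec a)$ with $\vec a\in R^{\mathcal A}$. A *homomorphism* is a map that preserves facts and the interpretations of constant symbols. If some structures interpret the constant symbols alike, their *union* is formed by uniting their domains and their facts.

A *term* is a variable or a constant symbol. An *atom* is a relational atom $R(\vec t\,)$ or an equality of terms, and it is *over* a set $X$ if its terms lie in $X$. We identify a conjunction of atoms with its set of conjuncts. A *conjunctive query* (CQ) is a formula $\exists\vec y\,\theta$ with $\theta$ such a conjunction. Homomorphisms preserve CQs.

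In a *direct product*, constants and relations are interpreted coordinatewise. By projecting and combining witnesses we get:

**(P)** A CQ holds of a tuple in a finite product iff it holds of the projection of that tuple in every factor.

Let $X$ be a finite set of terms that contains all constant symbols. The *full structure* $\mathcal K(X)$ has domain $X\cup\{*\}$, interprets each constant symbol by itself, and contains every possible fact.

A statement with bracketed words has two readings, one with them and one without. Each proof covers both. For the finite reading, take all structures to be finite and let $\vDash$ denote entailment over finite structures.

### 2.2 Existential Rule Languages

A *generalized dependency* (GD), or *rule*, is a sentence
$$\forall\vec x\,(\phi\to q_1\vee\dots\vee q_n),\qquad n\ge 0,$$
where the *body* $\phi$ is a conjunction of atoms and the *head* is a disjunction of CQs. We omit the universal quantifiers and ignore vacuous quantifiers. The free variables of the head form the *frontier*. A *match* is an assignment that satisfies the body.

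A GD is a *disjunctive embedded dependency* (DED) if $n\ge1$ and each frontier variable occurs in a relational body atom. An *embedded dependency* (ED) is a DED with $n=1$, and a *TGD* is an ED without equalities. A TGD is

- *frontier-guarded* if some body atom, the *guard*, contains the frontier;
- *guarded* if some body atom, again called the guard, contains all body variables;
- *linear* if its body is a single atom.

A TGD with an empty body is counted in all three classes. One may instead forbid empty bodies in Sections 3.4–3.6, since the proofs there never create one. Rules whose head is an empty conjunction are valid and can be discarded.

## 3 Model-theoretic Characterizations

### 3.1 Generalized Dependencies

We call $\mathcal A$ a *globally-homomorphic preimage* of $\mathcal B$ if for each finite tuple $\vec a$ in $A$ there are homomorphisms $f:\mathcal A\to\mathcal B$ and $g:\mathcal B\to\mathcal A$ with $g(f(\vec a))=\vec a$.

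**Proposition 1.** *If $\mathcal B$ satisfies a GD, so does each globally-homomorphic preimage $\mathcal A$ of $\mathcal B$.*

*Proof.* Let the body hold of $\vec a$ in $\mathcal A$, and take $f,g$ for $\vec a$. The body holds of $f(\vec a)$ in $\mathcal B$, hence so does the head. Thus the head holds of $g(f(\vec a))=\vec a$ in $\mathcal A$. ∎

**Theorem 2.** *Over arbitrary structures, a first-order sentence $\chi$ is preserved under globally-homomorphic preimages iff some finite set of GDs is equivalent to it.*

Besides compactness, we use one textbook fact. A structure is *recursively saturated* if every decidable set of formulas in one free variable, with finitely many parameters from the structure, is realized in it whenever each finite subset is. Every structure over a finite signature is elementarily equivalent to a countable (possibly finite) recursively saturated one [Barwise and Schlipf, 1976; Chang and Keisler, 1990, Section 2.4].

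*Proof of Theorem 2.* (If) This is Proposition 1.

(Only-if) Let $\Gamma$ be the set of GDs entailed by $\chi$. By compactness it suffices to show $\Gamma\vDash\chi$. Suppose that $\mathcal A$ satisfies $\Gamma$ and $\neg\chi$.

Name the elements of $A$ by new constants. Let $\Delta$ consist of the atomic sentences true in $\mathcal A$ and the negations of the CQ sentences false in $\mathcal A$. If $\chi$ contradicted a finite part $\{\alpha_1,\dots,\alpha_m,\neg q_1,\dots,\neg q_n\}$ of $\Delta$, then replacing the new constants by variables in $\bigwedge_i\alpha_i\to\bigvee_j q_j$ would give a member of $\Gamma$ that is false in $\mathcal A$. So $\Delta\cup\{\chi\}$ has a model $\mathcal B$. As $\Delta$ includes the diagram of $\mathcal A$, we may take $\mathcal A$ to be a substructure of $\mathcal B$. Returning to the original signature, we have
$$\mathcal B\models q[\vec a]\ \Longrightarrow\ \mathcal A\models q[\vec a]\qquad\text{for all CQs } q \text{ and all } \vec a \text{ in } A.\tag{1}$$

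Expand $\mathcal B$ by a unary predicate $D$ for $A$, and write $q^D$ for $q$ with its quantifiers restricted to $D$. First-order sentences about this expansion express (1), that $\mathcal A$ is a substructure, that $\mathcal A\models\neg\chi$, and that $\mathcal B\models\chi$. We may therefore assume that the expansion is countable and recursively saturated.

Fix $a_1,\dots,a_k\in A$. List $B$ as $b_1,b_2,\dots$, with repetitions allowed and with $b_i=a_i$ for $i\le k$. We choose $a_{k+1},a_{k+2},\dots\in A$ so that, for each $n\geq k$,
$$\mathcal B\models q[b_1,\dots,b_n]\ \Longrightarrow\ \mathcal A\models q[a_1,\dots,a_n]\qquad\text{for all CQs }q.\tag{2}$$
For $n=k$ this is (1). Given (2) for $n$, we need $a_{n+1}$ to realize the decidable set
$$\{D(z)\}\cup\{\,q(b_1,\dots,b_{n+1})\to q^D(a_1,\dots,a_n,z) : q\text{ a CQ}\,\}.$$
Given a finite subset, let $q$ be the conjunction of those CQs in it whose premise is true. Applying (2) to $\exists z\,q(x_1,\dots,x_n,z)$ yields an element of $A$ that realizes the subset. So $a_{n+1}$ exists by recursive saturation.

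By (2) for atoms, including equalities, $b_i\mapsto a_i$ is a well-defined homomorphism $\mathcal B\to\mathcal A$. It fixes $a_1,\dots,a_k$, as does the inclusion $\mathcal A\to\mathcal B$. Hence $\mathcal A$ is a globally-homomorphic preimage of $\mathcal B$, and $\mathcal A\models\chi$, a contradiction. ∎

*Remark.* Countability matters here. Lemma 4 of ZZJ claims a homomorphism into an $\omega$-saturated structure from any structure whose existential-positive sentences it satisfies. The loopless complete graphs on $\aleph_1$ and on $\aleph_0$ vertices refute this. They are elementarily equivalent and $\omega$-saturated, but the first has no homomorphism to the second.

### 3.2 Embedded Dependencies

The next proof is the classical argument of McKinsey [1943], which ZZJ also use.

**Theorem 3.** *A finite set $\Sigma$ of DEDs is preserved under direct products of two [finite] models iff some finite set of EDs is equivalent to it [over finite structures].*

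*Proof.* (If) Apply (P) to the body and to the head of each ED.

(Only-if) Let $\phi\to q_1\vee\dots\vee q_n$ be in $\Sigma$. Suppose that $\Sigma$ entails none of the EDs $\phi\to q_i$. Then by (P) the product of $n$ countermodels, one for each $i$, violates the rule, although it is a model of $\Sigma$. So $\Sigma$ entails one of these EDs, and that ED can replace the rule. ∎

*Remark.* We do not use Proposition 8 of ZZJ, on the step from GDs to DEDs, and it also needs repair. It tests a set of GDs only on the one-element structure with all facts and on its extension by an isolated element. The GD $\forall x\forall y\,(P(x)\to Q(y)\vee R(x))$ passes both tests. Yet its one-element model with facts $P(a),Q(a)$ ceases to be a model when an isolated element is added. This cannot happen with DEDs, because sending the new element to $a$ turns any match into a match in the old structure with the same frontier values.

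### 3.3 Tuple-generating Dependencies

Let $h:\mathcal A\to\mathcal B$ be a surjective homomorphism such that $h(\vec a)\in R^{\mathcal B}$ always implies $\vec a\in R^{\mathcal A}$. Then $\mathcal B$ is a *strictly-homomorphic image* of $\mathcal A$, and $\mathcal A$ is a *strictly-homomorphic preimage* of $\mathcal B$.

**Theorem 4.** *A finite set $\Sigma$ of EDs is preserved under strictly-homomorphic images and preimages [among finite structures] iff some finite set of TGDs is equivalent to it [over finite structures].*

*Proof.* (If) By induction on formulas, an equality-free formula holds of $\vec a$ iff it holds of $h(\vec a)$.

(Only-if) Substitute away all body equalities that involve a variable and all head equalities that involve an existential variable, and delete equalities $t=t$. Let $\Sigma_0$ consist of the rules that now have no body equality. Every other body contains an equality between distinct constant symbols.

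Let $\mathcal K=\mathcal K(X)$, where $X$ consists of the constant symbols and the variables of $\Sigma$. It is a strictly-homomorphic preimage of the one-element structure with all facts, which satisfies every ED. So $\mathcal K\models\Sigma$. For a rule in $\Sigma_0$, the identity assignment is a match in $\mathcal K$ that would falsify any remaining head equality. Thus $\Sigma_0$ consists of TGDs.

Let $\mathcal A\models\Sigma_0$. Then $\mathcal A\times\mathcal K$ satisfies $\Sigma_0$ by (P). It satisfies the other rules because its constants are distinct. Its strictly-homomorphic image $\mathcal A$ therefore satisfies $\Sigma$. Hence $\Sigma_0$ is equivalent to $\Sigma$. ∎

### 3.4 Frontier-guarded TGDs

Let $X\subseteq A$ be finite and contain the interpretations of all constant symbols. We write $\mathcal A_X$ for a copy of $\mathcal A$ in which the elements of $X$ are kept and all others are replaced by *fresh* elements. Fresh elements are not terms, and no two copies share one. An *isomorphic union* of $\mathcal A$ is a structure $\bigcup_{X\in\mathbb G}\mathcal A_X$, where $\mathbb G$ is a finite nonempty collection of such sets.

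A TGD with an empty body is a CQ sentence, so it holds in every union of its models. It also needs no rewriting. From now on we therefore only treat rules with nonempty bodies.

**Proposition 5.** *If $\mathcal A$ satisfies a frontier-guarded TGD, so does each isomorphic union $\mathcal U$ of $\mathcal A$.*

*Proof.* A match $s$ in $\mathcal U$ sends the guard to a fact of some $\mathcal A_X$. Sending every copy of an element of $A$ to its copy in $\mathcal A_X$ is a homomorphism $r:\mathcal U\to\mathcal A_X$ that fixes $\mathcal A_X$ pointwise. So $r\circ s$ is a match in $\mathcal A_X$ that agrees with $s$ on the frontier. The head holds of these values in $\mathcal A_X$, hence in $\mathcal U$. ∎

**Theorem 6.** *A finite set $\Sigma$ of TGDs is preserved under isomorphic unions of [finite] models iff some finite set of frontier-guarded TGDs is equivalent to it [over finite structures].*

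We prepare two lemmas, which also serve in the next two subsections. Fix a finite set $\Sigma$ of TGDs and a member
$$\sigma:\quad \phi(\vec x)\to\exists\vec y\,\psi(\vec x,\vec y),$$
where $\vec x$ lists the variables of $\phi$. To rewrite $\Sigma$ in a given class, it suffices to find, for each such $\sigma$, finitely many rules of the class that follow from $\Sigma$ and together imply $\sigma$.

Let $T$ consist of $\vec x$ and all constant symbols. For $\alpha\in\phi$, let $T_\alpha$ consist of the variables of $\alpha$ and all constant symbols. Let $\mathcal Q$ be the finite set of CQs $\exists\vec y\,\theta$, where $\theta$ is a set of relational atoms over $T\cup\vec y$. In particular, $\mathcal Q$ contains every relational atom over $T$.

Let $\Phi$ be a set of relational atoms over $T$. A model $\mathcal M$ of $\Sigma$ is *generic for $\Phi$* if

- **(G1)** $T\subseteq M$, each constant symbol denotes itself, and each atom of $\Phi$ is a fact of $\mathcal M$;
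- **(G2)** whenever $q\in\mathcal Q$ holds in $\mathcal M$ under the identity assignment, $\Sigma\vDash\Phi\to q$.

**Lemma 7.** *Every such $\Phi$ has a [finite] generic model.*

*Proof.* For each $q\in\mathcal Q$ with $\Sigma\nvDash\Phi\to q$, choose a model $\mathcal M_q$ of $\Sigma$ and an assignment $s_q$ of $\vec x$ that satisfies $\Phi\wedge\neg q$ in it. Extend $s_q$ to the constant symbols by their interpretations. The full structure satisfies every TGD, so by (P)
$$\mathcal M=\mathcal K(T)\times\prod_q\mathcal M_q$$
is a model of $\Sigma$. Identify each $t\in T$ with the element $(t,(s_q(t))_q)$. The first coordinate keeps distinct terms distinct, and each constant symbol now denotes itself. By (P), the identity assignment satisfies $\Phi$ and falsifies each of the chosen $q$. ∎

**Lemma 8.** *For $i=1,\dots,n$, let $\mathcal M_i$ be generic for $\Phi_i$, let $X_i\subseteq T$ contain all constant symbols, and let $\mathcal N_i=(\mathcal M_i)_{X_i}$. Suppose that*

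1. *for each $\alpha\in\phi$ there is an $i$ with $\alpha\in\Phi_i$ and $T_\alpha\subseteq X_i$;*
2. *the union $\mathcal U=\mathcal N_1\cup\dots\cup\mathcal N_n$ satisfies $\sigma$.*

*Then there are $q_i\in\mathcal Q$, with free variables in $X_i$, such that $\Sigma\vDash\Phi_i\to q_i$ for each $i$, and $q_1\wedge\dots\wedge q_n$ implies $\exists\vec y\,\psi$.*

*Proof.* By condition 1, the atoms of $\phi$ are facts of $\mathcal U$. By condition 2, there is then a tuple $\vec b$ in $U$ such that $\psi(\vec x,\vec b)$ is a set of facts of $\mathcal U$. Divide this set into disjoint parts $\theta_1,\dots,\theta_n$, where $\theta_i$ consists of facts of $\mathcal N_i$.

Each entry of $\vec b$ is either in $T$ or fresh. Rename the fresh ones injectively as variables from $\vec y$, and let $q_i\in\mathcal Q$ be $\theta_i$ with these variables existentially quantified. Its free variables lie in $N_i\cap T=X_i$. Under the identity assignment it holds in $\mathcal N_i$, hence in $\mathcal M_i$. So (G2) gives $\Sigma\vDash\Phi_i\to q_i$.

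A fresh element belongs to only one $\mathcal N_i$, so it occurs in only one $\theta_i$. Thus $\bigwedge_i q_i$ is equivalent to $\psi(\vec x,\vec b)$ with all fresh elements existentially quantified, and this implies $\exists\vec y\,\psi$. ∎

*Proof of Theorem 6.* (If) This is Proposition 5.

(Only-if) Let $\mathcal M$ be generic for $\phi$, and let $X_1,\dots,X_n$ be the distinct sets $T_\alpha$ with $\alpha\in\phi$. The isomorphic union $\bigcup_i\mathcal M_{X_i}$ satisfies $\Sigma$. Lemma 8, with every $\Phi_i=\phi$, gives rules $\phi\to q_i$ that follow from $\Sigma$ and together imply $\sigma$. If $X_i=T_\alpha$, then $\alpha$ contains the frontier of $\phi\to q_i$. ∎

### 3.5 Guarded TGDs

Structures $\mathcal A$ and $\mathcal B$ *agree* if they interpret the constant symbols alike and have the same facts with all arguments in $A\cap B$, including the same nullary facts. A *compatible union* is the union of a finite nonempty family of pairwise agreeing structures.

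**Proposition 9.** *A compatible union of models of a guarded TGD is a model of it.*

*Proof.* A match in the union sends the guard to a fact of some member $\mathcal A$, so all body terms take values in $A$. Any other body atom is sent to a fact of some member $\mathcal B$. This fact has its arguments in $A\cap B$, so it is a fact of $\mathcal A$. Hence the match is a match in $\mathcal A$, where the head holds. ∎

Theorem 20 of ZZJ asks only for preservation under unions of *two* agreeing models, called disjoint unions there. That does not suffice.

**Example 10.** Over the signature $\{E,P\}$, let $\rho$ be the TGD
$$E(x,y)\wedge E(y,z)\wedge E(z,x)\to P(x).$$
Let $\mathcal A$ and $\mathcal B$ be agreeing models of $\rho$, and take a match in $\mathcal A\cup\mathcal B$. Any two of its values occur together in a fact, so there cannot be one in $A\setminus B$ and another in $B\setminus A$. All three therefore lie in one domain, say $A$. By agreement the match is a match in $\mathcal A$, so the head holds. Thus $\rho$ meets the condition of ZZJ.

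Now take the three structures with domains $\{1,2\}$, $\{2,3\}$ and $\{3,1\}$ whose only facts are $E(1,2)$, $E(2,3)$ and $E(3,1)$, respectively. They satisfy $\rho$ and agree pairwise, but their union violates $\rho$. By Proposition 9, no set of guarded TGDs is equivalent to $\rho$, even over finite structures.

The proof in ZZJ applies preservation to a whole finite family of models. With that hypothesis the characterization is true.

**Theorem 11.** *A finite set $\Sigma$ of TGDs is preserved under compatible unions of [finite] models iff some finite set of guarded TGDs is equivalent to it [over finite structures].*

*Proof.* (If) This is Proposition 9.

(Only-if) Let $\Gamma$ be the finite set of guarded TGDs $\Phi\to q$ that follow from $\Sigma$, with $\Phi$ over $T$ and $q\in\mathcal Q$. We show that $\Gamma\vDash\sigma$. Let $\mathcal A\models\Gamma$, and let $s$ be a match of $\sigma$ in $\mathcal A$.

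For $\alpha\in\phi$, let $\Phi_\alpha$ be the set of relational atoms over $T_\alpha$ that hold in $\mathcal A$ under $s$. It contains $\alpha$, which serves as a guard. So for every $q\in\mathcal Q$ with free variables in $T_\alpha$,
$$\Sigma\vDash\Phi_\alpha\to q\ \Longrightarrow\ \mathcal A\models q[s].\tag{3}$$

Let $\mathcal M_\alpha$ be generic for $\Phi_\alpha$, and let $\mathcal N_\alpha=(\mathcal M_\alpha)_{T_\alpha}$. By (G1), and by (G2) and (3) applied to atoms, the facts of $\mathcal N_\alpha$ over $T_\alpha$ are exactly the relational atoms over $T_\alpha$ that hold under $s$. Since $N_\alpha\cap N_\beta=T_\alpha\cap T_\beta$ for $\alpha\ne\beta$, these models agree pairwise. Their union therefore satisfies $\Sigma$. The queries $q_\alpha$ given by Lemma 8 hold under $s$ by (3), and hence so does the head of $\sigma$. ∎

### 3.6 Linear TGDs

For linear TGDs we allow the union of any two models that interpret the constant symbols alike.

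**Theorem 12.** *A finite set $\Sigma$ of TGDs is preserved under unions of two [finite] models iff some finite set of linear TGDs is equivalent to it [over finite structures].*

*Proof.* (If) A match of a single atom in a union is a match in one of the members, where the head holds.

(Only-if) For $\alpha\in\phi$, let $\mathcal M_\alpha$ be generic for $\{\alpha\}$. Adding one member at a time shows that $\bigcup_\alpha(\mathcal M_\alpha)_{T_\alpha}$ satisfies $\Sigma$. Lemma 8 gives linear rules $\alpha\to q_\alpha$ that follow from $\Sigma$ and together imply $\sigma$. ∎

## 4 Application: Size of Rewritings

The proofs also bound the size of a rewriting. By the *size* of a set of TGDs we mean its number of atom occurrences.

**Corollary 13.** *Let $\Sigma$ be a finite set of TGDs of size $N$. If $\Sigma$ is equivalent [over finite structures] to a finite set of linear TGDs, then that set can be chosen of size at most $N$. For frontier-guarded TGDs the same holds with the bound $N^2$.*

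*Proof.* The queries of Lemma 8 have at most $|\psi|$ atoms in total. So the proof of Theorem 12 replaces $\sigma$ by rules of total size at most $|\phi|+|\psi|$. The proof of Theorem 6 replaces it by rules of total size at most $|\phi|^2+|\psi|$. Now sum over $\Sigma$. ∎

## 5 Conclusion and Related Work

The three union theorems differ only in what the model attached to a body atom $\alpha$ is generic for. It is the whole body for frontier-guarded TGDs, the true atoms over $T_\alpha$ for guarded TGDs, and $\alpha$ alone for linear TGDs. We have not revisited the failure of Theorem 2 over finite structures or the complexity bounds in ZZJ. Their upper bound for rewritability into guarded TGDs is derived from the statement refuted in Example 10, so it needs a new argument.

Apart from the correction, the characterizations are those of Zhang et al. [2020], who credit the finite case of Theorem 12 to ten Cate et al. [2015]. The closest earlier argument for Theorem 6 is by Bárány et al. [2018]. They rewrite TGDs that are expressible with guarded negation into frontier-guarded ones, using glued copies of a model ("squid extensions"), quasi-frontier-guarded specializations and direct products. The idea of gluing copies and splitting a query among them comes from these two papers. Our contribution is to apply it to generic models. This removes the analysis of specializations and lets one lemma handle all three classes.

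The ingredients of Lemma 7 are known. Products of countermodels go back to McKinsey [1943] and were applied to dependencies by Fagin [1982] and by Makowsky and Vardi [1986]. Full structures are the critical instances of Console et al. [2021], who combine them with products and with a locality property based on queries with boundedly many variables; see also Kolaitis and Pieris [2024]. That work, and its extension to disjunctive rules by Calautti et al. [2025], characterizes axiomatizable classes through conditions of this local kind rather than through unions.

The first step of Theorem 2 adapts the diagram proof of the Łoś–Tarski theorem [Chang and Keisler, 1990]. Building a homomorphism inside a countable recursively saturated pair is a standard technique, which Bárány et al. [2018] also use.

## References

[Abiteboul et al., 1995] S. Abiteboul, R. Hull and V. Vianu. *Foundations of Databases*. Addison-Wesley, 1995.

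[Baget et al., 2011] J.-F. Baget, M. Leclère, M.-L. Mugnier and E. Salvat. On rules with existential variables: Walking the decidability line. *Artificial Intelligence* 175, 2011.

[Bárány et al., 2018] V. Bárány, M. Benedikt and B. ten Cate. Some model theory of guarded negation. *Journal of Symbolic Logic* 83, 2018. Revised version: arXiv:2005.06299. Extended abstract in *MFCS*, 2013.

[Barwise and Schlipf, 1976] J. Barwise and J. Schlipf. An introduction to recursively saturated and resplendent models. *Journal of Symbolic Logic* 41, 1976.

[Calautti et al., 2025] M. Calautti, M. Console and A. Pieris. Finite axiomatizability by disjunctive existential rules. In *KR*, 2025. arXiv:2508.11946.

[Calì et al., 2012] A. Calì, G. Gottlob and T. Lukasiewicz. A general Datalog-based framework for tractable query answering over ontologies. *Journal of Web Semantics* 14, 2012.

[Chang and Keisler, 1990] C. C. Chang and H. J. Keisler. *Model Theory*, third edition. North-Holland, 1990.

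[Console et al., 2021] M. Console, P. G. Kolaitis and A. Pieris. Model-theoretic characterizations of rule-based ontologies. In *PODS*, 2021.

[Fagin, 1982] R. Fagin. Horn clauses and database dependencies. *Journal of the ACM* 29, 1982.

[Kolaitis and Pieris, 2024] P. G. Kolaitis and A. Pieris. Characterizing data dependencies then and now. arXiv:2408.01109, 2024.

[Makowsky and Vardi, 1986] J. A. Makowsky and M. Y. Vardi. On the expressive power of data dependencies. *Acta Informatica* 23, 1986.

[McKinsey, 1943] J. C. C. McKinsey. The decision problem for some classes of sentences without quantifiers. *Journal of Symbolic Logic* 8, 1943.

[ten Cate et al., 2015] B. ten Cate, G. Fontaine and P. G. Kolaitis. On the data complexity of consistent query answering. *Theory of Computing Systems* 57, 2015.

[Zhang et al., 2020] H. Zhang, Y. Zhang and G. Jiang. Model-theoretic characterizations of existential rule languages. arXiv:2001.08688, January 2020. A conference version appeared in *IJCAI*, pages 1940–1946, 2020.
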